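# Backward Dead Reckoning and Outage-Independent Error Bounds in Synchronous Landmark-Inertial SLAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Landmark-Inertial SLAM (LI-SLAM) is aided by intermittent GNSS, the landmarks should hold the position estimate in place during outages. However, the synchronous observer of Saha, van Goor and Banavar has been analysed only with exact sensors. This paper shows that, during an outage, it dead-reckons backwards in time. For a robot at rest in an unending outage, any nonzero constant horizontal gyroscope bias sends its whole map upwards as $gt^2/2$. No linear gains chosen independently of the readings make the error proportional to the sensor errors uniformly in the outage length. We design a synchronous observer that achieves this for small sensor errors, bounded trajectories and persistently co-visible landmarks. It needs either a magnetometer in a non-vertical field, or horizontally spread GNSS fixes and two horizontally separated landmarks. The bound holds at all times from small initial errors, and asymptotically from almost every initial state if the total GNSS time is infinite.

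## I. INTRODUCTION

A robot that carries an Inertial Measurement Unit (IMU) and measures the relative positions of fixed landmarks can estimate its motion together with a map. This problem, LI-SLAM, determines the state only up to a translation and a rotation about the vertical. GNSS can remove the ambiguity, but it is lost in tunnels and buildings. A map placed correctly while GNSS is available should continue to localise the robot afterwards.

Kalman filters [2] and optimisation [3] have been used to combine SLAM with GNSS. Global and almost-global guarantees were first obtained without GNSS. A body-frame Kalman filter was given in [4]. The observer in [5] fixes the unobservable frame by minimising landmark motion, and [6] uses a known initial pose. A linear filter is cascaded with an attitude filter in [7], and the synchronous architecture of [8] is applied to LI-SLAM in [9]. Saha, van Goor and Banavar [1] added intermittent GNSS and a magnetometer. Their revised version removes the magnetometer, excludes IMU biases, and leaves intermittent landmarks open.

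With exact sensors, an estimate that is correct when an outage begins stays correct, with or without landmarks. A convergence theorem therefore cannot tell whether the landmarks are doing their job. We ask: *when the IMU is imperfect, do the landmarks carry a synchronous observer through an outage?*

For the observer of [1] they do not. Theorem 1 gives an exact conservation law that ties its position to the integrated IMU signal. Theorem 2 shows that no linear gains chosen independently of the readings give an error bound that is both proportional to the sensor errors and uniform over outages. Theorem 3 gives an observer with such a bound, for small sensor errors and under the boundedness, visibility and heading assumptions of Section V. We know of no earlier GNSS-aided LI-SLAM observer with this guarantee. Unlike [1], it needs no bound on outage length and no gain condition, it lets landmarks leave the field of view, and its cost is linear in their number.

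Several ingredients are borrowed. Forgetting is known to cause wind-up in unexcited directions [10]; Theorem 1 identifies its exact effect here. Our design uses the constant vertical offsets of [9], two-vector attitude reconstruction [11], the complementary filter [12], and a cascade as in [7]. Holding the map centroid still is in the spirit of [5]. The heading regression resembles range-based localisation [13], and the volume argument is related to [14].

Sections II and III give the notation and the problem. Section IV analyses drift, Section V presents the new observer, and Section VI compares the two observers on an example.

## II. PRELIMINARIES

We write $|\cdot|$ for the Frobenius norm, $|A|_P^2=\operatorname{tr}(APA^\top)$, and $w^\times$ for the cross-product matrix of $w\in\mathbb R^3$. The horizontal part of $w$ is $h(w)=w_1+\mathrm i w_2\in\mathbb C$. Signals are measurable and locally bounded, and differential equations hold almost everywhere. Positive constants $M$ and $\lambda$ may change from line to line.

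**Definition 1 (Schedule).** A *schedule* is a measurable signal $\sigma:[0,\infty)\to\{0,1\}$. An *outage* is an interval on which $\sigma=0$. The *GNSS time* is $\Sigma(t)=\int_0^t\sigma$.

## III. PROBLEM DESCRIPTION

### A. Dynamics and Measurements

The robot has attitude $R\in\mathbf{SO}(3)$, velocity $v$ and position $x$. The landmarks $p_1,\dots,p_n$ are fixed, with centroid $c$. The IMU *readings* $\Omega,a$ satisfy

$$\dot R=R(\Omega-d_\Omega)^\times,\qquad \dot v=R(a-d_a)+g\mathbf e_3,\qquad \dot x=v, \tag{1}$$

where $g>0$ and $\mathbf e_3$ points down. The landmark, magnetometer and GNSS readings are

$$y_i=R^\top(p_i-x)+d_i,\qquad y_m=R^\top\mathring y_m+d_m,\qquad y_x=\sigma(x+d_x), \tag{2}$$

with $\mathring y_m$ a known unit vector. Every sensor error $d_\bullet(t)$ has norm at most $\epsilon$. A trajectory is *$D$-bounded* if $|v|\le D$ and $|p_i-x|\le D$ for all $i$ and $t$. All landmarks are visible until Section V.

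Let $V=(v\ \ x\ \ p_1\cdots p_n)$ and $\operatorname{err}=|\hat R-R|+|\hat V-V|$.

**Definition 2 (Bridging).** Fix $D>0$. An observer *bridges outages* if there are $M,\lambda,\epsilon_0>0$ such that

$$\operatorname{err}(t)\le M\big(e^{-\lambda\Sigma(t)}\operatorname{err}(0)+\epsilon\big)\quad\text{for all } t\ge0, \tag{3}$$

for every schedule and every $D$-bounded trajectory, whenever $\operatorname{err}(0),\epsilon\le\epsilon_0$.

The order $\epsilon$ is the best possible, because a constant GNSS error is indistinguishable from a translation of the world.

### B. Lie Group Interpretation

The state is $(R,V)\in\mathbf{SE}_{n+2}(3)$. Define

$$C_v=(1\ \ 0\ \ \mathbf 0_n^\top)^\top,\quad C_x=(0\ \ 1\ \ \mathbf 0_n^\top)^\top,\quad C=(\mathbf 0_n\ \ \mathbf 1_n\ \ {-I_n})^\top,\quad S_N=-C_vC_x^\top,$$

and $Y=(y_1\cdots y_n)$. A synchronous observer [1], [8] has an estimate $(\hat R,\hat V)$ and an auxiliary state $(I_3,V_Z,A_Z)\in\mathbf{SIM}_{n+2}(3)$, with $A_Z$ invertible. In terms of $F=V_ZA_Z^{-1}$, its equations are

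$$\begin{aligned}
\dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R,\\
\dot{\hat V}&=(\hat Ra+g\mathbf e_3)C_v^\top-\hat VS_N+\Omega_\Delta^\times(\hat V-F)+W_\Delta A_Z^{-1},\\
\dot F&=g\mathbf e_3C_v^\top-FS_N-W_\Gamma A_Z^{-1},\\
\dot A_Z&=S_NA_Z-A_ZS_\Gamma,
\end{aligned}\tag{4}$$

where $\Omega_\Delta,W_\Delta,W_\Gamma,S_\Gamma$ are correction terms. Define the body-frame part $B$ of the estimate by $\hat V=F+\hat RB$. Then

$$\dot B=-\Omega^\times B+aC_v^\top-BS_N+\hat R^\top(W_\Delta+W_\Gamma)A_Z^{-1}. \tag{5}$$

With $E=V-F-RB$ and $R_E=R\hat R^\top$, the Lyapunov function of [1] is

$$\mathcal L=|EA_Z|^2+\operatorname{tr}(I_3-R_E).$$

## IV. DRIFT DURING OUTAGES

We call (4) a *linear-gain observer* if

$$\begin{aligned}
W_\Delta A_Z^{-1}&=(y_x-\sigma\hat x)K_x-(\hat RY+\hat VC)K_p,\\
W_\Gamma A_Z^{-1}&=-(y_x-\sigma FC_x)K_x+FCK_p.
\end{aligned}\tag{6}$$

The matrices $K_x(t)$ and $K_p(t)$ may depend on the whole schedule, but not on the readings. The correction $\Omega_\Delta$ is arbitrary. Substituting (6) into (4) and (5) gives two linear filters that do not involve $\hat R$:

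$$\begin{aligned}
\dot F&=g\mathbf e_3C_v^\top-FS_N+(y_x-\sigma FC_x)K_x-FCK_p,\\
\dot B&=-\Omega^\times B+aC_v^\top-BS_N-\sigma BC_xK_x-(Y+BC)K_p.
\end{aligned}\tag{7}$$

### A. Backward Dead Reckoning

The observer of [1] is a linear-gain observer. With $P=A_ZA_Z^\top$, it has

$$\begin{aligned}
K_x&=(k_x+k_{Rx})C_x^\top P^{-1},\qquad K_p=(k_p+nk_{Rp})C^\top P^{-1},\\
\dot P&=S_NP+PS_N^\top-2qP+\sigma k_xC_xC_x^\top+k_pCC^\top,
\end{aligned}\tag{8}$$

$$\begin{aligned}
\tfrac14\Omega_\Delta={}&\sigma k_{Rx}(\hat RBC_x)\times(y_x-FC_x)\\
&+k_{Rp}(FC\mathbf 1_n)\times\big((\hat RY+\hat VC)\mathbf 1_n\big)+k_m(\hat Ry_m)\times\mathring y_m.
\end{aligned}\tag{9}$$

All gains are positive, except that $k_m=0$ in the revised version. Let $u=(0\ \ 1\ \ \mathbf 1_n^\top)^\top$, which represents a common translation of the robot and the map. The initialisation in [1, Theorem 1] gives, at $t=0$,

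$$Pu=\alpha\ell,\qquad \ell=(-\theta\ \ 1\ \ \mathbf 0_n^\top)^\top,\qquad \alpha,\theta>0. \tag{10}$$

We use no other property of that initialisation.

**Lemma 1.** For the gains (8), if $[t_0,\infty)$ is an outage and $a,Y$ are bounded, then $\hat v$ and all $\hat p_i-\hat x$ are bounded.

*Proof.* See Appendix I. ∎

**Theorem 1.** Consider the observer (7)–(9), with any such gains, $P(0)\succ0$, and (10) at $t=0$. Then (10) holds for all $t$, with $\dot\theta=1$ during outages. Moreover:

**(i)** Let $[t_0,t]$ be an outage. Integrate (1) backwards from $(\hat R,\hat v,\hat x)(t)$, using the recorded readings and omitting $d_\Omega,d_a$. The resulting trajectory $(R',v',x')$ satisfies

$$x'(t_0)-\theta(t_0)v'(t_0)=(F\ell)(t_0)+R'(t_0)(B\ell)(t_0),$$

whatever the landmark and magnetometer readings were.

**(ii)** Let the robot rest at $R=I_3$, $x=0$, with an exact initial estimate and $V_Z(0)=0$. Let the only error be $d_a=\epsilon\mathbf e_3$, with $\epsilon>0$. On every outage of length $T$,

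$$\frac{\max|\hat v-v|}{\epsilon T}+\frac{\max|\hat x-x|}{\epsilon T^2/2}\ \ge\ \frac12 .$$

**(iii)** Let $[t_0,\infty)$ be an outage, on any $D$-bounded trajectory with bounded readings. If the gyroscope is exact and the accelerometer reads $1+\kappa$ times the true value, with $|\kappa|<1$, then

$$|\hat x-x|\ge\tfrac12|\kappa|gt^2-O(t).$$

**(iv)** Let $[t_0,\infty)$ be an outage, and let the robot rest with $R=I_3$. If the only error is a constant gyroscope bias $\beta\ne0$ with $\beta\perp\mathbf e_3$, then $\hat x$ and every $\hat p_i$ equal

$$-\tfrac12gt^2\mathbf e_3+O(t).$$

*Proof.* Since $C^\top u=0$ and $S_N^\top u=0$, equation (8) gives

$$\tfrac{d}{dt}(Pu)=(S_N-2qI)Pu+\sigma k_xC_x.$$

Thus (10) persists, with $\dot\alpha=\sigma k_x-2q\alpha$ and $\frac{d}{dt}(\alpha\theta)=\alpha-2q\alpha\theta$. In an outage, $\dot\theta=1$ and $\dot\ell=S_N\ell$. Also $K_p\ell=0$, because $C^\top P^{-1}Pu=0$.

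Put $f=F\ell$ and $b=B\ell$. In an outage, (7) yields

$$\dot f=-\theta g\mathbf e_3,\qquad \dot b=-\Omega^\times b-\theta a,\qquad \hat x-\theta\hat v=f+\hat Rb. \tag{11}$$

*Proof of item (i):* Both $x'-\theta v'$ and $f+R'b$ have derivative $-\theta(R'a+g\mathbf e_3)$. They agree at $t$, so they agree at $t_0$.

*Proof of item (ii):* As $\Omega=0$, the rows of (7) decouple. The first two rows of $F$ stay zero, and those of $B$ stay equal to those of $V$. At $\hat R=I_3$, each cross product in (9) is between parallel vectors. Hence $\hat R\equiv I_3$ by uniqueness.

Let $\Theta\ge T$ be the sum of the values of $\theta$ at the two ends of the outage. By (11), $\hat x-\theta\hat v$ changes by $-\frac12\epsilon T\Theta\,\mathbf e_3$ over the outage. Therefore

$$2\max|\hat x|+\Theta\max|\hat v|\ge\tfrac12\epsilon T\Theta.$$

Divide by $\epsilon T\Theta$ and use $\Theta\ge T$.

*Proof of item (iii):* Lemma 1 and (11) give

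$$\hat x=-\tfrac12gt^2\mathbf e_3+\hat Rb+O(t). \tag{12}$$

Here $\frac{d}{dt}(Rb)=(1+\kappa)\theta(g\mathbf e_3-\dot v)$, and $\theta\dot v$ has the primitive $\theta v-x=O(t)$. So $|b|=\frac12(1+\kappa)gt^2+O(t)$, and the reverse triangle inequality gives the claim.

*Proof of item (iv):* Now $\frac{d}{dt}(e^{t\beta^\times}b)=g\theta e^{t\beta^\times}\mathbf e_3$. The vector $e^{t\beta^\times}\mathbf e_3$ is periodic with zero mean, so integration by parts gives $b=O(t)$. Apply (12) and Lemma 1. ∎

By item (i), the observer places the robot so that dead reckoning *into the past* meets a constraint fixed when GNSS was lost. The denominators in item (ii) are the errors of unaided dead reckoning, so every tuning incurs at least a quarter of one of them. That item includes the gains and schedules allowed in [1]. Items (iii) and (iv) describe the limit of long outages, in which the landmark residuals stay bounded while the map diverges.

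### B. Limits of Linear Gains

The next result shows that changing the Riccati equation (8) is not enough, as long as the gains ignore the readings.

**Theorem 2.** Fix a linear-gain observer and its initial state, a schedule with an outage $[t_0,t_0+T]$, points $p_i^0$, and numbers $r_0,\epsilon>0$. There is an experiment such that:

- the robot rests at $R=I_3$, $x=0$, and $p_i=p_i^0+r$ with $|r|\le r_0$;
- $|d_\Omega|\le\epsilon$, $|d_a|\le3r_0\epsilon/T$, and all other readings are exact;
- at time $t_0+T$, either the attitude error exceeds $60^\circ$ or $|\hat x-x|\ge\frac{r_0}{10}\min(2,\epsilon T)$.

Consequently, no linear-gain observer bridges outages.

*Proof.* By (7), $F$ is the same in all such experiments. Write $F(t_0+T)C_x=-l\nu$, with $l\ge0$ and $|\nu|=1$, and choose a unit vector $w\perp\nu$. Set $\phi_1=\min(1,\epsilon T/2)$. Let $\phi=0$ before $t_0$ and $\phi=\phi_1(t-t_0)^2/T^2$ during the outage, and put $Q=e^{\phi w^\times}$.

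For $r\perp w$ with $|r|\le r_0$, let $z=(I_3-Q)r$ and take the readings

$$\Omega=\dot\phi\,w,\qquad a=-g\mathbf e_3+Q^\top\ddot z.$$

They are admissible, since $\dot\phi\le\epsilon$ and $|\ddot z|\le r_0(2\phi_1+4\phi_1^2)/T^2\le3r_0\epsilon/T$.

Label the experiments by $r$. The difference $J=B_r-B_0$ starts at zero and obeys

$$\dot J=-\Omega^\times J+Q^\top\ddot zC_v^\top-JS_N-\sigma JC_xK_x-(r\mathbf 1_n^\top+JC)K_p.$$

Since $\sigma z=0$ and $Q^\top(z-r)=-r$, its solution is

$$J=Q^\top\big[(\dot z\ \ z\ \ r\mathbf 1_n^\top)+r\psi^\top\big],$$

where $\dot\psi^\top=-\psi^\top(S_N+\sigma C_xK_x+CK_p)$ and $\psi(0)^\top=-(0\ \ 0\ \ \mathbf 1_n^\top)$.

At the final time, $JC_x=(sQ^\top-I_3)r$, where the real number $s=1+\psi^\top C_x$ does not depend on $r$. On $w^\perp$, this map is a rotation scaled by $|s-e^{\mathrm i\phi_1}|\ge\sin\phi_1$. We can therefore choose $r$ with $JC_x=r_0\sin\phi_1\,\nu$.

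Suppose the attitude error in experiment $0$ is at most $60^\circ$, so that $\nu^\top\hat R_0\nu\ge\frac12$. Using $\hat x=-l\nu+\hat RBC_x$ in both experiments,

$$l+|\hat x_r|\ \ge\ |B_rC_x|\ \ge\ \nu^\top\hat R_0(B_0+J)C_x\ \ge\ l-|\hat x_0|+\tfrac12r_0\sin\phi_1.$$

One of the two position errors is thus at least $\frac14r_0\sin\phi_1\ge r_0\phi_1/5$.

Finally, suppose (3) holds. Take $|p_i^0|\le D/2$, an initial estimate that is exact for $r=0$, and $r_0=\min(D/2,\epsilon_0/\sqrt n)$. Let $\sigma=1$ before $t_0$, and let $T=2/\epsilon$. As $t_0\to\infty$ and $\epsilon\to0$, the right side of (3) tends to zero, whereas $\operatorname{err}(t_0+T)\ge\min(1,r_0/5)$. This is a contradiction. ∎

## V. OBSERVER DESIGN

### A. Observer Architecture

A linear-gain observer stores the offset between the map and the GNSS fixes in $B$, where gyroscope errors rotate it. We store the map centroid entirely in $F$.

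Only the landmarks in a non-empty set $\mathcal V(t)$ are now visible. Let $\Lambda(t)$ be the orthogonal projector of $\mathbb R^n$ onto the zero-sum vectors supported on $\mathcal V(t)$. For some $D,L,\delta>0$, assume:

- **(A1)** The trajectory is $D$-bounded.
- **(A2)** $\int_t^{t+L}\Lambda\succeq\delta(I_n-\mathbf 1_n\mathbf 1_n^\top/n)$ for all $t$.

Assumption (A2) holds if, in every window of length $L$, the pairs seen together for at least a fixed time form a connected graph. For heading, assume one of the following, with $\mu_0>0$ known:

- **(M)** A magnetometer is available, and $|h(\mathring y_m)|\ge\mu_0$.
- **(G)** There is no magnetometer, $|h(p_2-p_1)|\ge\mu_0$, and $\min_{z\in\mathbb C}\int_t^{t'}\sigma|h(x)-z|^2\ge\delta$ whenever $\Sigma(t')-\Sigma(t)=L$.

The fixes in (G) may be separated by arbitrarily long outages.

Choose any gain $k>0$, and let $\hat V=F+\hat RB$ with

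$$F=\Big(\tfrac{2g}{k}\mathbf e_3\ \ \ \hat c+\tfrac{g}{k^2}\mathbf e_3\ \ \ \hat c\mathbf 1_n^\top\Big),\qquad B=(b_v\ \ b_x\ \ b_1\cdots b_n),\qquad \sum_{i=1}^n b_i=0.$$

Thus $\hat c$ is the centroid of the estimated map, and $(\hat R,B,\hat c)$ are coordinates for $(\hat R,\hat V)$. We specify their derivatives directly. For any constant $A_Z$, equations (4) and (5) then determine the correction terms. Define

$$\begin{aligned}
E_v&=v-\tfrac{2g}{k}\mathbf e_3-Rb_v,& E_x&=x-c-\tfrac{g}{k^2}\mathbf e_3-Rb_x,\\
E_i&=p_i-c-Rb_i,& E_c&=c-\hat c.
\end{aligned}$$

The columns of $E$ are $E_v$, $E_x+E_c$ and $E_i+E_c$.

Case (G) uses three further states $\chi,\xi,\hat\mu\in\mathbb C$. Let $e_0=\operatorname{err}(0)$ in case (M), and in case (G) let

$$e_0=\operatorname{err}(0)+|\chi(0)-h(c)|+|\xi(0)|+|\hat\mu(0)-h(p_2-p_1)|.$$

Initialising $\chi=h(\hat c)$, $\xi=0$ and $\hat\mu=h(\hat p_2-\hat p_1)$ gives $e_0\le M\operatorname{err}(0)$. For $e_0\le1$, the errors $E_v,E_x,E_i,E_c$ start at $O(e_0)$. From here on, constants depend only on $g,k,n,D,L,\delta,\mu_0$.

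Call a signal $w$ *small* if there are $M,\lambda,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$:

- (a) $|w(t)|\le M(e^{-\lambda\Sigma(t)}e_0+\epsilon)$ for all $t$, whenever $e_0\le\epsilon_0$;
- (b) $\limsup|w|\le M\epsilon$ from every initial state, whenever $\Sigma(t)\to\infty$.

Two rules will be used.

- **(R1)** The state of a linear system that starts at $O(e_0)$ is small if its transition matrix is bounded by $Me^{-\lambda(t-s)}$ and its input is small. The same holds if the bound is $Me^{-\lambda(\Sigma(t)-\Sigma(s))}$ and the input is $\sigma$ times a small signal. This follows from variation of constants and $\Sigma(t)-\Sigma(s)\le t-s$.
- **(R2)** Perturbing uniformly bounded arguments of a locally Lipschitz function by small signals changes its value by a small signal.

### B. Design of Correction Terms

*1) Landmark corrections.* Define

$$y_c=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}(y_i-b_i),\qquad \gamma=-\frac{k^2}{g}(y_c+b_x),$$

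and set

$$\begin{aligned}
\dot b_i&=-\Omega^\times b_i+k\,1_{\{i\in\mathcal V\}}(y_i-y_c-b_i),\\
\dot b_v&=-\Omega^\times b_v+a+g\gamma,\\
\dot b_x&=-\Omega^\times b_x+b_v+\tfrac{2g}{k}\gamma.
\end{aligned}\tag{13}$$

These equations preserve $\sum_i b_i=0$.

**Lemma 2.** Under (A1) and (A2), the signals $E_i$, $E_v$, $E_x$, $Ry_c-(c-x)$ and $R\gamma-\mathbf e_3$ are small.

*Proof.* See Appendix II. ∎

*2) Heading reference.* In case (M), put $\eta=y_m$ and $\hat m=m=\mathring y_m$.

In case (G), the map serves as the compass. Put $\eta=b_2-b_1$ and $m=p_2-p_1$. The unknown $m$ is learned from the rotation-invariant quantity

$$\zeta=(\gamma\times y_c)^\top(\gamma\times\eta)+\mathrm i\,\gamma^\top(y_c\times\eta).$$

With $\varphi=h(y_x)-\chi$, set

$$\dot\chi=\sigma k\varphi,\qquad \dot\xi=\sigma k(\zeta-\xi),\qquad \dot{\hat\mu}=\sigma k\varphi(\xi-\zeta-\bar\varphi\hat\mu), \tag{14}$$

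and let $\hat m=(\operatorname{Re}\hat\mu,\ \operatorname{Im}\hat\mu,\ \gamma^\top\eta)^\top$.

In both cases, write $\mathcal T(w,w')=(w\ \ w'\ \ w\times w')$ and define

$$\check R=\frac{(\operatorname{adj}\mathcal T(\mathbf e_3,\hat m))^\top\,\mathcal T(\gamma,\eta)^\top}{\max(|h(\hat m)|^2,\mu_0^2)},\qquad H=\check RR^\top. \tag{15}$$

The observer computes $\check R$, which need not be a rotation. The matrix $H$ is used only in the analysis.

**Lemma 3.** Under (A1), (A2), and either (M) or (G), the signal $H-I_3$ is small.

*Proof.* See Appendix III. ∎

*3) GNSS and attitude corrections.* Set

$$\dot{\hat c}=k\big(y_x+\sigma(\check Ry_c-\hat c)\big),\qquad \Omega_\Delta^\times=k(\check R\hat R^\top-\hat R\check R^\top). \tag{16}$$

The centroid $\hat c$ is exactly constant during outages. The product $\check Ry_c$ takes the design outside the class (6).

Let $\vartheta\in[0,\pi]$ be the rotation angle of $R_E$, and let $\rho=|d_\Omega|/k+|H-I_3|$.

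**Lemma 4.** The attitude error satisfies

$$\tfrac{d}{dt}\operatorname{tr}(I_3-R_E)\le-4k\sin\vartheta\,(\sin\vartheta-\rho). \tag{17}$$

While $\rho\le\frac15$, the set $\{\vartheta\le\pi/2\}$ is forward invariant, and $\dot\vartheta\le-\frac{4k}{\pi}\vartheta+2k\rho$ on it. If the signals $H,d_\Omega$ are fixed and $\limsup\rho<\frac15$, then $\limsup\vartheta\le\frac\pi2\limsup\rho$ for almost every $\hat R(0)$.

*Proof.* See Appendix IV. ∎

### C. Observer Analysis

**Theorem 3.** Assume (A1), (A2), and either (M) or (G). Consider the observer (13)–(16) with any $k>0$. There are $M,\lambda,\epsilon_0>0$, depending only on $g,k,n,D,L,\delta,\mu_0$, such that the following hold for $\epsilon\le\epsilon_0$.

**(i)** If $e_0\le\epsilon_0$, then

$$\operatorname{err}(t)\le M\big(e^{-\lambda\Sigma(t)}e_0+\epsilon\big)\quad\text{for all }t\ge0.$$

In particular, in case (M) the observer bridges outages.

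**(ii)** Fix a trajectory, its sensor errors and visible sets, and a schedule with $\Sigma(t)\to\infty$. Then $\limsup\operatorname{err}(t)\le M\epsilon$ from almost every initial observer state.

**(iii)** In case (M), with all landmarks visible and $\epsilon=0$, there is a constant $A_Z$ for which $\mathcal L$ is non-increasing along every solution.

*Proof.* Solutions exist for all time, because $\hat R$ evolves on a compact group and the other states form a cascade of linear systems. By (16),

$$\dot E_c=-\sigma k\big(E_c+d_x+HRy_c-(c-x)\big). \tag{18}$$

Lemmas 2 and 3, with (R2) and (R1), show that $E_c$ is small. Hence $E$ and $\rho$ are small. Moreover,

$$V-\hat V=E+(R-\hat R)B,\qquad |B|\le M(1+|E|). \tag{19}$$

*Proof of item (i):* Reduce $\epsilon_0$ so that $\rho\le\frac15$ for all $t$ and $\vartheta(0)\le\pi/2$. The differential inequality in Lemma 4 gives the bound (a) for $\vartheta$. Since $|\hat R-R|=2\sqrt2\sin(\vartheta/2)$, the claim follows from (19).

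*Proof of item (ii):* The equations for $B,\hat c,\chi,\xi,\hat\mu$ do not involve $\hat R$, so their initial values fix $H$. Reduce $\epsilon_0$ so that $\limsup\rho<\frac15$. Lemma 4 and (19) give the bound for almost every $\hat R(0)$. Fubini's theorem completes the argument.

*Proof of item (iii):* Here $Ry_c=c-x$, $R\eta=m$ and $R\gamma=\mathbf e_3+k^2E_x/g$. The map $\mathcal T$ is affine in its first argument, so $\rho\le M|E_x|$ globally. Let

$$\mathcal L_0=|E_x|^2+|w|^2+\sum_i|E_i|^2,\qquad w=E_v/k-E_x.$$

By (20) and (21) in Appendix II, $\dot E_x=k(w-E_x)$, $\dot w=-kw$ and $\dot E_i=-kE_i$. Thus $\dot{\mathcal L}_0\le-k\mathcal L_0$. Completing squares in (17) and (18) gives

$$\tfrac d{dt}\big(|E_c|^2+\operatorname{tr}(I_3-R_E)\big)\le k(D^2+1)\rho^2\le M\mathcal L_0.$$

So $N\mathcal L_0+|E_c|^2+\operatorname{tr}(I_3-R_E)$ is non-increasing for a large constant $N$.

The vectors $E_x,w,E_i,E_c$ are fixed linear combinations of the columns of $E$, and they determine $E$. Therefore $N\mathcal L_0+|E_c|^2=|E|_{P_*}^2$ for a constant $P_*\succ0$. Take $A_Z=P_*^{1/2}$. ∎

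For the schedules of [1], $\Sigma(t)$ grows linearly. Setting $\epsilon=0$ then gives almost-global asymptotic and local exponential stability. In case (M), the observer has no state other than the estimate itself.

## VI. WORKED EXAMPLE

Consider the experiment of Theorem 1(ii) with $\mathring y_m=\mathbf e_1$, $|c|=10$ m, an accelerometer bias $\epsilon=0.02$ m/s², and an outage of 100 s. For every tuning, the observer of [1] reaches a velocity error of at least 0.5 m/s or a position error of at least 25 m.

For the new observer in case (M), the errors have the closed form

$$E_x=-\tfrac{\epsilon}{k^2}\big(1-(1+kt)e^{-kt}\big)\mathbf e_3,\qquad E_v=-\tfrac{\epsilon}{k}\big(2-(2+kt)e^{-kt}\big)\mathbf e_3.$$

Then $H=\operatorname{diag}(1,s,s)$ with $|s-1|\le\epsilon/g$. Hence $\hat R\equiv I_3$ and $|E_c|\le\epsilon|c|/g$. With $k=1\ \mathrm s^{-1}$, the errors never exceed 0.04 m/s and 5 cm, for any schedule.

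## VII. CONCLUSION

During a GNSS outage, the observer of [1] obeys a conservation law that makes it dead-reckon backwards despite continuous landmark measurements. No linear gains chosen independently of the readings can bridge outages. Gains that depend on the readings, such as those of an invariant EKF, are not covered by this obstruction. The synchronous architecture itself can bridge outages: under the assumptions of Section V, storing the map centroid in the inertial frame gives an error of the optimal order $\epsilon$, with constants that do not depend on outage length.

## APPENDIX I: PROOF OF LEMMA 1

Let $\Pi=(C_v\ \ C)$, which has full column rank. Then $S_N\Pi=\Pi\bar S$ and $C=\Pi\bar C$, where

$$\bar S=\begin{pmatrix}0&-\mathbf 1_n^\top\\ \mathbf 0_n&0_{n\times n}\end{pmatrix},\qquad \bar C=\begin{pmatrix}\mathbf 0_n^\top\\ I_n\end{pmatrix}.$$

Put $\bar P=(\Pi^\top P^{-1}\Pi)^{-1}$. Differentiating and using (8) with $\sigma=0$ gives

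$$\dot{\bar P}=\bar S\bar P+\bar P\bar S^\top-2q\bar P+k_p\bar C\bar C^\top.$$

The matrix $\bar S-qI$ is Hurwitz and $(\bar S,\bar C)$ is controllable. So $\bar P$ tends to a positive definite limit, and $\bar P$ and $\bar P^{-1}$ are bounded.

Let $k'=k_p+nk_{Rp}$, so that $K_p\Pi=k'\bar C^\top\bar P^{-1}$. By (7), both $J=F\Pi$ and $J=B\Pi$ satisfy an equation

$$\dot J=-w^\times J-J\bar S-k'J\bar C\bar C^\top\bar P^{-1}+U,$$

with $w\in\{0,\Omega\}$ and $U$ bounded. It follows that

$$\tfrac d{dt}|J|_{\bar P}^2\le-2q|J|_{\bar P}^2-(2k'-k_p)|J\bar C|^2+2|J|_{\bar P}|U|_{\bar P}.$$

Thus $J$ is bounded, and so is $\hat V\Pi=F\Pi+\hat RB\Pi$. Its columns are $\hat v$ and $\hat x-\hat p_i$. ∎

## APPENDIX II: PROOF OF LEMMA 2

Let $\omega=Rd_\Omega$, $E_p=(E_1\cdots E_n)$ and $\tilde y=Ry_c-(c-x)$. The definitions give

$$\tilde y=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}(E_i+Rd_i),\qquad R\gamma=\mathbf e_3+\frac{k^2}{g}(E_x-\tilde y).$$

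For any column $b$ of $B$, we have $\frac d{dt}(Rb)=-\omega^\times Rb+R(\dot b+\Omega^\times b)$. By (A1), each $Rb$ is a uniformly bounded vector minus the corresponding error. Hence (13) gives

$$\dot E_p=-\omega^\times E_p-kE_p\Lambda+O(\epsilon),\qquad E_p\mathbf 1_n=0, \tag{20}$$

$$\begin{aligned}
\dot E_v&=-\omega^\times E_v-k^2(E_x-\tilde y)+O(\epsilon),\\
\dot E_x&=-\omega^\times E_x+E_v-2k(E_x-\tilde y)+O(\epsilon).
\end{aligned}\tag{21}$$

The $O(\epsilon)$ terms do not depend on the observer state. The terms in $\omega^\times$ disappear in a rotating frame, which preserves norms.

To treat (20), consider $\dot z=-k\Lambda z$ with $z\perp\mathbf 1_n$, and use the classical excitation argument (cf. [15]). Let $j^2=\int_t^{t+L}|\Lambda z|^2$. Then

$$|z(t+L)|^2=|z(t)|^2-2kj^2,$$

and $|z(s)-z(t)|\le k\sqrt L\,j$ on $[t,t+L]$. Assumption (A2) and the triangle inequality in $L^2$ give $\sqrt\delta\,|z(t)|\le(1+kL)j$. So $z$ decays at a uniform exponential rate.

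By (R1), $E_p$ is small, and therefore $\tilde y$ is small. In the rotating frame, (21) has characteristic polynomial $(s+k)^2$. So $E_v$, $E_x$ and $R\gamma-\mathbf e_3$ are small. ∎

## APPENDIX III: PROOF OF LEMMA 3

In both cases $R\eta-m$ is small, since it equals $Rd_m$ or $E_1-E_2$. We first show that $\hat m-m$ is small in case (G).

Write $\mu=h(m)$ and $w=h(x+d_x)$. Every term of (14) carries the factor $\sigma$, so we may take $\varphi=w-\chi$. The value of $\zeta$ is unchanged when $(\gamma,y_c,\eta)$ is replaced by $(R\gamma,Ry_c,R\eta)$. At $(\mathbf e_3,c-x,m)$, it equals $\overline{h(c-x)}\,\mu$. By Lemma 2 and (R2),

$$\tilde\zeta=\zeta-\overline{(h(c)-w)}\,\mu$$

is small. Let $\tilde\xi=\xi-\overline{(h(c)-\chi)}\,\mu$ and $\tilde\mu=\hat\mu-\mu$. Then $\xi-\zeta=\bar\varphi\mu+\tilde\xi-\tilde\zeta$, and (14) becomes

$$\dot{\tilde\xi}=\sigma k(\tilde\zeta-\tilde\xi),\qquad \dot{\tilde\mu}=\sigma k\big(-|\varphi|^2\tilde\mu+\varphi(\tilde\xi-\tilde\zeta)\big).$$

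Thus $\tilde\xi$ is small. The state $\chi$ is a first-order filter of $w$ in GNSS time, and $|w-h(c)|\le D+\epsilon$. So $|\varphi|\le M$ at all times in situation (a), and eventually in situation (b). Hence $\varphi(\tilde\xi-\tilde\zeta)$ is small.

Take an interval $[t,t']$ of GNSS time $L$, and let $\|\cdot\|$ be the norm of $L^2(\sigma\,ds)$ on it. From $w(s)-\chi(t)=\varphi(s)+k\int_t^s\sigma\varphi$ and (G),

$$\sqrt\delta-\epsilon\sqrt L\ \le\ \|w-\chi(t)\|\ \le\ (1+kL)\|\varphi\|.$$

For small $\epsilon_0$, it follows that $\exp(-k\int_s^t\sigma|\varphi|^2)\le Me^{-\lambda(\Sigma(t)-\Sigma(s))}$. By (R1), $\tilde\mu$ is small. By (R2), so is $\gamma^\top\eta-\mathbf e_3^\top m$. Thus $\hat m-m$ is small.

In both cases, $\mathcal T(\gamma,\eta)^\top R^\top=\mathcal T(R\gamma,R\eta)^\top$. So $H$ is a locally Lipschitz function of $(\hat m,R\gamma,R\eta)$. It equals $I_3$ at $(m,\mathbf e_3,m)$, because $\det\mathcal T(\mathbf e_3,m)=|h(m)|^2\ge\mu_0^2$. Apply (R2). ∎

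## APPENDIX IV: PROOF OF LEMMA 4

With $\omega=Rd_\Omega$, the error obeys

$$\dot R_E=-\omega^\times R_E-R_E\Omega_\Delta^\times,\qquad \Omega_\Delta^\times=k(HR_E-R_E^\top H^\top).$$

Therefore

$$\tfrac d{dt}\operatorname{tr}(I_3-R_E)=\operatorname{tr}(\omega^\times R_E)-k\operatorname{tr}\big(H(I_3-R_E^2)\big).$$

Inequality (17) follows from

$$|\operatorname{tr}(\omega^\times R_E)|\le2|\omega|\sin\vartheta,\quad \operatorname{tr}(I_3-R_E^2)=4\sin^2\vartheta,\quad |I_3-R_E^2|=2\sqrt2\sin\vartheta.$$

As $\operatorname{tr}(I_3-R_E)=2-2\cos\vartheta$, we obtain $\dot\vartheta\le-2k(\sin\vartheta-\rho)$ for $0<\vartheta<\pi$. This gives the invariance claim. The linear inequality follows from $\sin\vartheta\ge2\vartheta/\pi$ on $[0,\pi/2]$.

For the last claim, choose $t_1$ with $\rho\le\frac15$ for $t\ge t_1$, and let $\mathcal N=\{\vartheta\ge\pi-\arcsin\frac14\}$. The vector fields $\omega^\times R_E$ and $R_E\mathbf e_j^\times$ preserve Haar measure. The components of $\Omega_\Delta$ are $-k\operatorname{tr}(\mathbf e_j^\times HR_E)$. The divergence of the error dynamics is therefore

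$$k\sum_{j=1}^3\operatorname{tr}(\mathbf e_j^\times HR_E\mathbf e_j^\times)=-2k\operatorname{tr}(HR_E).$$

On $\mathcal N$ and for $t\ge t_1$, we have $\operatorname{tr}(HR_E)\le1-\frac{\sqrt{15}}2+\frac{\sqrt3}5<-\frac12$. So the divergence there exceeds $k$.

Consider the closed set of states at time $t_1$ whose solutions never leave $\mathcal N$. By Liouville's formula, the flow multiplies its volume by at least $e^{k(t-t_1)}$. Since $\mathbf{SO}(3)$ has finite volume, this set is null. Its preimage at time $0$ is also null, because the flow is a diffeomorphism.

Every other solution lies outside $\mathcal N$ at some time $t\ge t_1$. Since $\dot\vartheta\le-k/10$ wherever $\sin\vartheta\ge\frac14$, it then reaches $\{\vartheta\le\pi/2\}$. The linear inequality gives $\limsup\vartheta\le\frac\pi2\limsup\rho$. ∎
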